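\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\N{\mathcal{N}}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title[Dominant summands at infinity]{Dominant summands and the failure of optimality conditions at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

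\begin{document}

\begin{abstract}
The Karush--Kuhn--Tucker condition at infinity for a minimax program carries information only if it can fail. We determine when it does, in dimension at least two. The main theorem concerns finitely many lower semicontinuous functions that satisfy the usual qualification condition, and for which zero is not in the sum of the limiting subdifferentials at infinity. Their sum is bounded from below if and only if one of them dominates all the others together. This summand is unique and can be replaced by a convex minorant. For minimax programs, it follows that either there is a single objective and no constraint outside a ball, or every subgradient at infinity of every objective and constraint is positive on every nonzero asymptotic direction of the underlying set. We apply this to vector optimization.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the minimax problem
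\begin{equation}\label{P}
\min_{x\in\mathcal F}\max_{1\le i\le m}f_i(x),\qquad
\mathcal F:=\{x\in\Omega\mid g_j(x)\le0,\ j=1,\dots,p\},\tag{P}
\end{equation}
where $\Omega\subset\R^n$ is closed and unbounded, and the real-valued functions $f_i,g_j$ are lower semicontinuous (l.s.c.) and Lipschitz outside a ball. We allow $p=0$.

To treat infima that are not attained, Nguyen and Pham \cite{NP} introduced Clarke subgradients at infinity, and Kim, Nguyen and Pham \cite{KNP} developed the limiting theory. Let $f$ be bounded from below on $\Omega$. Under a qualification condition, they showed that the failure of Fermat's rule at infinity,
\[
0\notin\partial f(\infty)+N_\Omega(\infty),
\]
implies coercivity on $\Omega$, weak sharp minima at infinity and stability. For \eqref{P}, Tuyen, Bae and Kim \cite{TBK} introduced the Karush--Kuhn--Tucker condition
\begin{equation}\label{KKT}
0\in\sum_{i=1}^m\alpha_i\partial f_i(\infty)+\sum_{j=1}^p\beta_j\partial g_j(\infty)+N_\Omega(\infty)\tag{KKT}
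\end{equation}
for some $\alpha\in\R^m_+\setminus\{0\}$ and $\beta\in\R^p_+$. Under a constraint qualification, they proved that it holds if a minimizing sequence escapes to infinity, and they derived existence theorems from its failure. Other work treats error bounds \cite{T}, minimizing sequences \cite{CK}, directional constructions \cite{KTN}, convex data \cite{BN} and polynomial vector problems \cite{JLP}.

The subgradients in \eqref{KKT} may come from unrelated sequences, which makes the condition easy to satisfy. This suggests a question: \emph{for which problems with a finite optimal value can it fail at all?} The existence theorems of \cite{KNP,TBK} take the failure as a hypothesis, and we know of no description of the data that satisfy it.

We answer the question through a theorem on sums of arbitrary l.s.c.\ functions $h_1,\dots,h_k$ on $\R^n$, $n\ge2$. Suppose that they satisfy the qualification condition of the sum rule at infinity and that $0\notin\sum_j\partial h_j(\infty)$. We show that their sum is bounded from below exactly when one summand is \emph{dominant}. Such a summand stays bounded from below after adding linearizations of all the others, taken at arbitrary distant points. Thus the coercivity found in \cite{KNP} is always supplied by one summand, and never by different summands in different directions. For $h_j=r_j\|\cdot\|$ with $r_j>0$, this is the polygon inequality: if no closed polygon has sides $r_1,\dots,r_k$, then one of these numbers exceeds the sum of the others.

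The dominant summand can moreover be replaced by a convex minorant. So a convex function fits between it and the negative of the remaining sum, up to a constant. In sandwich theorems such as those of \cite{LL}, convexity is an assumption on the outer functions. Here it is a conclusion.

For \eqref{P} with $p=0$ we obtain a trichotomy. Depending only on $\Omega$, condition \eqref{KKT} can fail for any number of objectives, for one objective only, or never. If $p\ge1$, $\mathcal F$ is unbounded and the constraint qualification holds, it never fails.

Section~\ref{s2} recalls the basic notions and proves two lemmas on epigraphs. Section~\ref{s3} contains the theorem on sums. Sections~\ref{s4} and~\ref{s5} treat minimax and vector problems, and Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

\subsection{Normal cones and subdifferentials}
Throughout, $n\ge2$. We write $\B_r(x)$ for the closed Euclidean ball, $\B_r:=\B_r(0)$, and $\delta_\Omega$ for the indicator function of $\Omega$. The limiting normal cone and subdifferential are denoted by $N_\Omega(x)$ and $\partial h(x)$; see \cite{M,RW}. We use two classical results.

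\begin{lemma}[Ekeland's principle, see \cite{E,M}]\label{ek}
Let $\theta$ be l.s.c.\ and bounded from below on a complete metric space $(X,d)$, let $c>0$ and $x\in\dom\theta$. There is a point $x'$ that minimizes $\theta+c\,d(\cdot,x')$ and satisfies $\theta(x')+c\,d(x,x')\le\theta(x)$.
\end{lemma}

If $X=\R^n$, Fermat's rule and the sum rule give $\partial\theta(x')\cap\B_c\ne\emptyset$. If $X$ is a closed subset of a Euclidean space and $\theta$ is smooth near $x'$, they give $\dist(-\nabla\theta(x'),N_X(x'))\le c$.

\begin{lemma}[{Mean value inequality, see \cite[Corollary 3.50]{M}}]\label{mv}
Let $h\colon\R^n\to\R\cup\{+\infty\}$ be l.s.c., let $x\in\dom h$, and let $V$ be an open set containing $[x,x+y]$. Then
\[
h(x+y)-h(x)\le\sup\{\ip uy\mid u\in\partial h(z),\ z\in V\}.
\]
\end{lemma}

\subsection{Normal cones and subdifferentials at infinity}
Let $\mathcal P$ be the class of l.s.c.\ functions $\R^n\to\R\cup\{+\infty\}$ with unbounded domain. An \emph{epigraph} always means the epigraph of a function in $\mathcal P$. Put $E:=\R^n\times\R$, $\pi(x,t):=x$, $e:=(0,1)$ and $H:=\{\nu\in E\mid\ip\nu e\le0\}$. For an epigraph $A$, let $A_r:=\{a\in A\mid\|\pi a\|\le r\}$. By lower semicontinuity,
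\begin{equation}\label{hole}
A_r\subset\B_q+\R_+e\quad\text{for some }q=q(A,r).
\end{equation}

\begin{definition}[see \cite{KNP}]
For $h\in\mathcal P$ and $A=\epi h$, put
\[
\N(A):=\Limsup_{a\in A,\ \|\pi a\|\to\infty}N_A(a).
\]
This is a closed cone in $H$. The \emph{limiting} and \emph{singular subdifferentials of $h$ at infinity} are
\[
\partial h(\infty):=\{u\mid(u,-1)\in\N(A)\},\qquad
\partial^\infty h(\infty):=\{u\mid(u,0)\in\N(A)\}.
\]
For a closed unbounded set $\Omega$, put $N_\Omega(\infty):=\Limsup_{x\in\Omega,\,x\to\infty}N_\Omega(x)$. A real-valued l.s.c.\ function is \emph{Lipschitz at infinity} if it is Lipschitz outside some ball.
\end{definition}

\begin{proposition}[{see \cite[Sections 3--5]{KNP}}]\label{known}
Let $h,h_1,\dots,h_k\in\mathcal P$, and let $\Omega$ be closed and unbounded.
\begin{enumerate}[\rm(i)]
\item One has
\[
\partial h(\infty)=\Limsup_{x\to\infty}\partial h(x),\qquad
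\partial^\infty h(\infty)=\Limsup_{x\to\infty,\ r\downarrow0}r\partial h(x).
\]
If $\partial^\infty h(\infty)=\{0\}$, then $\partial h(\infty)\ne\emptyset$.
\item $\partial\delta_\Omega(\infty)=\partial^\infty\delta_\Omega(\infty)=N_\Omega(\infty)$. This cone is $\{0\}$ if and only if $\bd\Omega$ is bounded.
\item A real-valued $h$ is Lipschitz at infinity if and only if $\partial^\infty h(\infty)=\{0\}$. In that case $\partial h(\infty)$ is compact.
\item Suppose that $h=h_1+\dots+h_k$ and
\begin{equation}\label{Q}
\Big[\sum_ju_j=0,\ u_j\in\partial^\infty h_j(\infty)\Big]\ \Longrightarrow\ u_1=\dots=u_k=0.\tag{Q}
\end{equation}
Then $\partial h(\infty)\subset\sum_j\partial h_j(\infty)$ and $\partial^\infty h(\infty)\subset\sum_j\partial^\infty h_j(\infty)$.
\end{enumerate}
\end{proposition}

We also put $G_R(h):=\cl\bigcup_{\|x\|>R}\partial h(x)$. This set contains $\partial h(\infty)$. It is nonempty, because subgradients exist on a dense subset of $\dom h$. The following growth estimate is a form of a known fact.

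\begin{lemma}[{cf.\ \cite{CLW} and \cite[Section 6]{KNP}}]\label{growth}
If $h\in\mathcal P$ is bounded from below, then $\liminf_{x\to\infty}h(x)/\|x\|\ge\dist(0,\partial h(\infty))$.
\end{lemma}
\begin{proof}
Let $0<c<\dist(0,\partial h(\infty))$. Choose $R$ with $\partial h(x)\cap\B_c=\emptyset$ for $\|x\|>R$. For every $x\in\dom h$, the point $x'$ of Lemma~\ref{ek} lies in $\B_R$. Hence $h(x)\ge\inf h+c(\|x\|-R)$.
\end{proof}

\subsection{Barrier cones and transversal epigraphs}
The \emph{barrier cone} of an epigraph $B$ is the convex cone
\[
\barr B:=\Big\{\nu\in E\ \Big|\ \sup_{b\in B}\ip\nu b<\infty\Big\}\subset H.
\]
The next lemma shows that its boundary in $H$ lies in $\N(B)$.

\begin{lemma}\label{bar}
If $\nu\in(\cl\barr B)\setminus\N(B)$, there are $\epsilon,M>0$ such that
\[
\ip{\nu'}b\le M-\epsilon\|\pi b\|\quad\text{for all }b\in B,\ \nu'\in H\cap\B_\epsilon(\nu).
\]
In particular, $(\barr B)\setminus\N(B)$ is open and closed in $H\setminus\N(B)$.
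\end{lemma}
\begin{proof}
Choose $\epsilon,r>0$ with $N_B(b)\cap\B_{4\epsilon}(\nu)=\emptyset$ for $b\in B\setminus B_r$, and take $\nu_1\in\B_\epsilon(\nu)\cap\barr B$. Given $b\in B$, Lemma~\ref{ek} for $-\ip{\nu_1}\cdot$ on $B$ yields $b'\in B$ with
\[
\ip{\nu_1}{b-b'}\le-3\epsilon\|b-b'\|,\qquad\dist(\nu_1,N_B(b'))\le3\epsilon.
\]
The second inequality forces $b'\in B_r$. For $\nu'\in H\cap\B_\epsilon(\nu)$, the first one and \eqref{hole} give
\[
\ip{\nu'}b\le\ip{\nu'}{b'}-\epsilon\|b-b'\|\le(\|\nu\|+\epsilon)q-\epsilon(\|\pi b\|-r).\qedhere
\]
\end{proof}

We call two epigraphs $A,B$ \emph{transversal} if $\N(A)\cap\N(B)=\{0\}$. Part (i) below adapts to infinity the standard argument for transversal sets at a point; see \cite{DIL,K}.

\begin{lemma}\label{trans}
Let $A,B$ be transversal epigraphs. There are $c>0$ and $r,s\ge0$, with $s=0$ if $B$ is a cone, such that the following hold.
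\begin{enumerate}[\rm(i)]
\item If $a\in A$, $b\in B$ and $\|z\|<c\min\{\|\pi a\|-r,\|\pi b\|-s\}$, then $a+b+z\in A+B$.
\item If $A+B\ne E$, then $A+B$ is an epigraph and equals $(A_r+B)\cup(A+B_s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness of the unit sphere, there are $c,r,s>0$ such that no unit vector lies within distance $c$ of both $N_A(a)$ and $N_B(b)$ when $\|\pi a\|>r$ and $\|\pi b\|>s$. If $B$ is a cone, then $N_B(tb)=N_B(b)$ for $t>0$, and we may take $s=0$.

(i) Suppose that $\gamma:=a+b+z\notin A+B$. Apply Lemma~\ref{ek} at $(a,b)$ to the function $(\tilde a,\tilde b)\mapsto\|\gamma-\tilde a-\tilde b\|$ on $A\times B$, with the sum metric. We get $(a',b')$ with $c(\|a-a'\|+\|b-b'\|)\le\|z\|$, such that the unit vector in the direction of $\gamma-a'-b'\ne0$ lies within distance $c$ of both $N_A(a')$ and $N_B(b')$. So $a'\in A_r$ or $b'\in B_s$, contrary to the bound on $\|z\|$.

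(ii) Fix $(x_0,t_0)\notin A+B$. If $a+b=(x,t)$, then $(x_0,\min\{t,t_0\})\notin A+B$, and (i) gives
\[
c\min\{\|\pi a\|-r,\|\pi b\|-s\}\le\|x-x_0\|+\max\{t-t_0,0\}.
\]
So if $x$ stays bounded and $t$ stays bounded from above, then $\pi a$ and $\pi b=x-\pi a$ stay bounded. By \eqref{hole}, so do $a$ and $b$. Hence $A+B$ is closed, and is bounded from below over bounded subsets of $\R^n$. It is therefore an epigraph. By (i), its boundary lies in $(A_r+B)\cup(A+B_s)$. This union is invariant under adding $\R_+e$, so it is all of $A+B$.
\end{proof}

\section{Fermat's rule at infinity for sums}\label{s3}

\subsection{Two epigraphs}
The following lemma is the main step. Its proof replaces $B$ by a polyhedral cone and then uses the connectedness of the boundary of that cone.

\begin{lemma}\label{key}
Let $A,B$ be transversal epigraphs with $A+B\ne E$. If $\N(A)\not\subset\barr B$, then $\inte\barr B\subset\barr A$.
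\end{lemma}
\begin{proof}
Fix a unit vector $\nu_0\in\inte\barr B$, and note that $\ip{\nu_0}e<0$. Let $X$ and $Y$ be the sets of unit vectors of $\N(A)$ inside and outside $\barr B$, respectively. Both are compact by Lemma~\ref{bar}, and $Y\ne\emptyset$. There are $\epsilon,M>0$ such that
\[
\ip\nu b\le M-\epsilon\|\pi b\|\quad\text{for all }b\in B,\ \nu\in X\cup\{\nu_0\}.
\]
For $X$ this follows from Lemma~\ref{bar} and compactness. For $\nu_0$ it holds because the support function of $B$ is bounded near $\nu_0$.

Take $c,r,s$ from Lemma~\ref{trans}, and $q$ with $B_s\subset\B_q+\R_+e$. Choose $\rho$ such that
\[
c(\rho-\max\{r,s\})>q+1,\qquad M-\epsilon\rho\le-2,
\]
and put $\Sigma:=(B\setminus B_\rho)+\B_1$. Each $\nu\in X\cup\{\nu_0\}$ is at most $-1$ on $\Sigma$. Each $\nu\in Y$ is unbounded from above on $B$ but not on $B_\rho$, so it is unbounded from above on $\Sigma$. Since $Y$ is compact and $\Sigma$ contains a ball, there is a finite set $\Xi\subset\Sigma$ spanning $E$ such that $L(\nu):=\max_{\xi\in\Xi}\ip\nu\xi$ satisfies
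\begin{equation}\label{gap}
L\le-1\ \text{ on }X\cup\{\nu_0\},\qquad L\ge1\ \text{ on }Y.
\end{equation}
Let $C$ be the convex cone generated by $\Xi\cup\{e\}$. It has nonempty interior, and $\ip{\nu_0}\cdot\le0$ on $C$. Hence $-e\notin C$, and $C=\epi\sigma$ for a polyhedral sublinear function $\sigma\in\mathcal P$.

\smallskip\noindent\emph{Step 1: $A+C\ne E$.}
Choose a half-space $\Pi=\{\ip{\nu_0}\cdot\le M'\}$ containing $A_\rho+B$, and put $T:=(A+B)\cup\Pi$. We claim that $T+\Sigma\subset T$. Clearly $\Pi+\Sigma\subset\Pi$. Let $\gamma\in(A+B)\setminus\Pi$. By Lemma~\ref{trans}(ii), $\gamma=a+z_0+te$ with $a\in A\setminus A_\rho$, $\|z_0\|\le q$ and $t\ge0$. For $b\in B\setminus B_\rho$ and $\|z\|\le1$, Lemma~\ref{trans}(i) gives $a+b+(z_0+z)\in A+B$. Hence $\gamma+b+z\in A+B$, and the claim follows.

Splitting coefficients into integer and fractional parts, we obtain
\[
T+C\subset T+\sum_{\xi\in\Xi}[0,1]\xi.
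\]
The right-hand side is an epigraph plus a compact set, so it is not $E$. Since $T$ contains a translate of $A$, we get $A+C\ne E$.

\smallskip\noindent\emph{Step 2: normals to $A$ outside $C$.}
A point of $C\setminus\R_+e$ is a nonnegative combination of the generators in which some $\xi\in\Xi$ has a positive coefficient. A normal to $C$ at that point is nonpositive on $C$ and vanishes at this $\xi$. Thus $L=0$ on $\N(C)$, and by \eqref{gap} the epigraphs $A$ and $C$ are transversal.

By Step 1 and Lemma~\ref{trans}(ii) with $s=0$, we have $A+C=(A_{r'}+C)\cup A$ for all large $r'$. By \eqref{gap}, we may also assume that $|L(\nu)|\ge\|\nu\|/2$ for all normals $\nu$ to $A$ at points outside $A_{r'}$. By \eqref{hole}, some translation moves $A_{r'}$ into $C$. We apply it to $A$, which changes neither $\N(A)$ nor $\barr A$.

Now the epigraph $Z:=A\cup C$ satisfies $Z+C\subset Z$, so its normals are nonpositive on $C$. Since $Z$ and $A$ coincide outside $C$, we conclude that
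\begin{equation}\label{out}
L(\nu)\le-\|\nu\|/2\quad\text{for all }a\in A\setminus C,\ \nu\in N_A(a)=N_Z(a).
\end{equation}

\noindent\emph{Step 3: a dichotomy on $\bd C$.}
Fix a unit vector $\omega\in\inte C$ and put
\[
\psi(\gamma):=\min\{t\in\R\mid\gamma+t\omega\in Z\}.
\]
Because $Z+C\subset Z\ne E$, the function $\psi$ is finite, Lipschitz, and nonincreasing along directions in $C$. Also $Z=\{\psi\le0\}$ and $\psi(\gamma+t\omega)=\psi(\gamma)-t$. The open set $O:=\{\gamma\mid\gamma+\psi(\gamma)\omega\notin C\}$ contains every point of $\bd C$ at which $\psi<0$.

If $\psi$ is differentiable at $\gamma\in O$, then $\nabla\psi(\gamma)$ is a regular normal to $Z$ at $\gamma+\psi(\gamma)\omega$, of norm at least $1$. Expand $\zeta\in C$ in the generators of $C$ and use \eqref{out}. This gives
\[
\ip{\nabla\psi(\gamma)}\zeta\le-\delta\|\pi\zeta\|,\qquad\delta:=\Big(2\max_{\xi\in\Xi}\|\xi\|\Big)^{-1}.
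\]
By the theorems of Rademacher and Fubini and by continuity, $\psi$ decreases at rate at least $\delta\|\pi\zeta\|$ along every segment in $O$ with direction $\zeta$.

Put $\Gamma:=\bd C\setminus\R_+e$ and $\lambda(\zeta):=\limsup_{t\to\infty}\psi(t\zeta)/t$. The function $\lambda$ is Lipschitz. For $\zeta\in\Gamma$ we have $\pi\zeta\ne0$, and $t\mapsto\psi(t\zeta)$ is nonpositive and nonincreasing on $\R_+$. Either it vanishes identically, or the ray $\R_+\zeta$ eventually stays in $O$, in which case $\lambda(\zeta)\le-\delta\|\pi\zeta\|$. So the continuous function $\lambda(\zeta)/\|\pi\zeta\|$ takes no value in $(-\delta,0)$ on $\Gamma$.

Projection along $\omega$ maps $\bd C$ homeomorphically onto $\omega^\perp\cong\R^n$, and maps $\Gamma$ onto the complement of a point or a ray. As $n\ge2$, the set $\Gamma$ is connected and dense in $\bd C$. Therefore either $\psi=0$ on $\bd C$, or $\lambda<0$ on all of $\Gamma$.

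\smallskip\noindent\emph{Step 4: conclusion.}
In the first case $Z=C$, because each point outside $C$ has the form $\zeta-t\omega$ with $\zeta\in\bd C$ and $t>0$. Hence $A\subset C$ and $\nu_0\in\barr A$, as desired.

It remains to exclude the second case. Since $\sigma$ is polyhedral, the set
\[
\{(x,\sigma(x))\mid x\in\dom\sigma,\ \|x\|=1\}\subset\Gamma
\]
is compact. It is covered by the relatively open sets $\{\zeta\in\Gamma\mid\psi(t\zeta)<0\}$, which increase with $t$. So there is $t_1$ with $\psi(x,\sigma(x))<0$ for all $x\in\dom\sigma$ with $\|x\|\ge t_1$. For such $x$ and small $\eta>0$, the point $(x,\sigma(x)-\eta)$ lies in $(\inte Z)\setminus C\subset\inte A$. Hence every point of $C$ above $x$ lies in $\inte A$.

Consequently, all $a\in\bd A$ with $\|\pi a\|\ge t_1$ lie outside $C$. By \eqref{out}, $L\le0$ on $\N(A)$. This contradicts \eqref{gap}, since $Y\ne\emptyset$.
\end{proof}

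We can now prove the geometric form of the main result.

\begin{theorem}\label{two}
Let $A,B$ be transversal epigraphs with $A+B\ne E$. Then
\[
\N(A)\subset\barr B\quad\text{or}\quad\N(B)\subset\barr A.
\]
\end{theorem}
\begin{proof}
We first show that one of the two barrier cones has nonempty interior. By Lemma~\ref{trans}, $S:=A+B$ is an epigraph. For each integer $l\ge1$, choose $x_l\in\pi S$ with $\|x_l\|\ge2l$, and then $t_l$ with $\dist((x_l,t_l),S)=l$. Let $\gamma_l=a_l+b_l$ be a nearest point of $S$, and put $\nu_l:=((x_l,t_l)-\gamma_l)/l$. Then $\|\nu_l\|=1$, $\|\pi\gamma_l\|\ge l$, and
\begin{equation}\label{ball}
\ip{\nu_l}{\gamma-\gamma_l}\le\|\gamma-\gamma_l\|^2/(2l)\quad\text{for all }\gamma\in S.
\end{equation}
Since $\gamma_l\in\bd S$, Lemma~\ref{trans}(i) gives $a_l\in A_r$ or $b_l\in B_s$. After passing to a subsequence and possibly exchanging $A$ and $B$, we may assume that $b_l\in B_s$ and $\nu_l\to\nu$. By \eqref{hole}, we may also assume that $b_l=z_l+\tau_le$ with $\tau_l\ge0$ and $z_l\to z$.

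Taking $\gamma=a+b_l$ with $a\in A$ in \eqref{ball} shows that $\nu_l\in N_A(a_l)$. As $\|\pi a_l\|\to\infty$, we get $\nu\in\N(A)$, and hence $\nu\notin\N(B)$. Taking $\gamma=a_l+b+\tau_le$ with $b\in B$ and letting $l\to\infty$ gives $\ip\nu{b-z}\le0$. Thus $\nu\in(\barr B)\setminus\N(B)$, and Lemma~\ref{bar} yields $\inte\barr B\ne\emptyset$.

Suppose that both asserted inclusions fail. By Lemma~\ref{key}, applied twice, the convex cones $\barr A$ and $\barr B$ have the same nonempty interior. So they have the same closure $P$. Each nonzero point of $P$ lies outside $\N(A)$ or outside $\N(B)$. By Lemma~\ref{bar}, $P\setminus\{0\}$ is therefore open in the connected set $H\setminus\{0\}$, and so $P=H$. But then the same lemma gives
\[
\N(A)\setminus\{0\}\subset P\setminus\N(B)\subset\barr B,
\]
a contradiction.
\end{proof}

\subsection{Dominant summands}
In this subsection, $k\ge2$ and $h_1,\dots,h_k\in\mathcal P$ have their sum in $\mathcal P$. We consider \eqref{Q} together with the condition
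\begin{equation}\label{F}
0\notin\partial h_1(\infty)+\dots+\partial h_k(\infty).\tag{F}
\end{equation}
The two conditions together are equivalent to
\begin{equation}\label{QF}
\Big[(u_j,-t)\in\N(\epi h_j)\text{ for all }j,\ \sum_ju_j=0\Big]\ \Longrightarrow\ t=0,\ u_1=\dots=u_k=0.
\end{equation}

\begin{definition}
The summand $h_i$ is \emph{dominant} if
\begin{enumerate}
\item[(D1)] $h_i+\ip u\cdot$ is bounded from below for every $u\in\sum_{j\ne i}\partial h_j(\infty)$;
\item[(D2)] $\ip u\cdot$ is bounded from below on $\dom h_i$ for every $u\in\partial^\infty h_j(\infty)$, $j\ne i$.
\end{enumerate}
\end{definition}

These conditions say that $(-u,-1)$, respectively $(-u,0)$, belongs to $\barr\epi h_i$. They have the following uniform version.

\begin{lemma}\label{unif}
Assume \eqref{Q} and \eqref{F}. If $h_i$ is dominant, there are $R,M,\epsilon>0$ such that
\begin{equation}\label{lin}
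h_i(x)+\sum_{j\ne i}\ip{u_j}x\ge\Big(1+\sum_{j\ne i}\|u_j\|\Big)(\epsilon\|x\|-M)
\end{equation}
for all $x\in\R^n$ and all $u_j\in G_R(h_j)$, $j\ne i$.
\end{lemma}
\begin{proof}
Otherwise, for each $l$ there are $u_j^l\in G_l(h_j)$ for which \eqref{lin} fails at some $x$, with $\epsilon=1/l$ and $M=l$. Put $\rho_l:=1+\sum_{j\ne i}\|u_j^l\|$. Along a subsequence,
\[
(u_j^l,-1)/\rho_l\to(\bar u_j,-t)\in\N(\epi h_j),\qquad t+\sum_{j\ne i}\|\bar u_j\|=1.
\]
The vector $\nu:=(-\sum_{j\ne i}\bar u_j,-t)$ lies in $\barr\epi h_i$, by (D1) if $t>0$ and by (D2) if $t=0$. By \eqref{QF}, it is not in $\N(\epi h_i)$. Apply Lemma~\ref{bar} with $\nu'=(-\sum_{j\ne i}u_j^l,-1)/\rho_l$. It gives \eqref{lin} for the $u_j^l$, with fixed constants, for all large $l$. This is a contradiction.
\end{proof}

To identify the dominant summand, define for $h\in\mathcal P$
\[
s_h(x):=\sup\{\ip vx\mid h-\ip v\cdot\text{ is bounded from below}\}.
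\]
This function is either identically $-\infty$, or proper, l.s.c.\ and sublinear. With $e_1$ the first coordinate vector of $\R^n$, put
\[
\size h:=\big(\operatorname{vol}\{x\in\B_1\mid s_h(x)=+\infty\},\ s_h(e_1)+s_h(-e_1)\big),
\]
and order such pairs lexicographically. The size is nondecreasing in $h$, and it does not change when an affine function is added to $h$.

\begin{lemma}\label{size}
Assume \eqref{Q} and \eqref{F}. If $h_i$ is dominant, then $\size h_j<\size h_i$ for every $j\ne i$.
\end{lemma}
\begin{proof}
Take the constants of Lemma~\ref{unif} and fix $u_l\in G_R(h_l)$ for $l\ne i,j$. Put $g:=h_i+\sum_{l\ne i,j}\ip{u_l}\cdot$ and $f:=h_j$. Then
\begin{equation}\label{lin2}
g(x)+\ip ux\ge(1+\|u\|)(\epsilon\|x\|-M)\quad\text{if }u\in G_R(f),\ \epsilon\|x\|\ge M.
\end{equation}

Let $\tau$ be the support function of $G_R(f)$. Choose $x_l\in\dom f$ with $x_l\to\infty$ and $x_l/\|x_l\|\to d$. If $y\notin-\R_+d$, the ray $x_l+\R_+y$ misses $\B_R$ for large $l$. Lemma~\ref{mv} then gives $f(x_l+ty)\le f(x_l)+t\tau(y)$ for $t>0$, so $s_f(y)\le\tau(y)$. The complement of a ray is dense and $s_f$ is l.s.c. Hence an upper bound for $\tau$ on a ball of positive radius is also an upper bound for $s_f$ on that ball.

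We use this twice. First, take $x\in\dom g$ with $\epsilon\|x\|\ge M+1$. By \eqref{lin2}, $\tau\le g(x)$ on $\B_1(-x)$. So the convex cone $D_f:=\{s_f<+\infty\}$ has nonempty interior. Second, \eqref{lin2} shows that $g+\ip{u-w}\cdot$ is bounded from below whenever $u\in G_R(f)$ and $\|w\|\le\epsilon(1+\|u\|)$. Thus $s_g(x)\ge-\ip ux+\epsilon(1+\|u\|)\|x\|$ for all $x$ and all such $u$. It follows that
\begin{equation}\label{sfg}
s_f\le s_g(x)-\epsilon\|x\|\quad\text{on }\B_{\epsilon\|x\|}(-x),\quad\text{for every }x\ne0.
\end{equation}

Put $D_g:=\{s_g<+\infty\}$. By \eqref{sfg}, $D_f$ contains a neighborhood of $-\cl D_g\setminus\{0\}$. If $D_g\ne\R^n$, then the convex cone $D_g$ has measure zero or has a nonzero boundary point. In both cases $\operatorname{vol}(D_f\cap\B_1)>\operatorname{vol}(D_g\cap\B_1)$, so $\size f<\size g$. If $D_g=\R^n$, both sizes have first entry $0$, and \eqref{sfg} with $x=\pm e_1$ makes the second entry strictly smaller for $f$.
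\end{proof}

The next theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $h_1,\dots,h_k\colon\R^n\to\R\cup\{+\infty\}$ be l.s.c., where $n,k\ge2$ and $\bigcap_j\dom h_j$ is unbounded. Assume \eqref{Q} and \eqref{F}. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $h_1+\dots+h_k$ is bounded from below.
\item Some summand is dominant.
\item Some $h_i$ has a proper l.s.c.\ convex minorant $\chi$ such that $\chi+\sum_{j\ne i}h_j$ is bounded from below.
\end{enumerate}
The dominant summand is unique and satisfies {\rm(iii)}. If it is real-valued, then every other real-valued summand is Lipschitz at infinity.
\end{theorem}
\begin{proof}
Uniqueness follows from Lemma~\ref{size}. The last assertion follows from (D2) and Proposition~\ref{known}(iii). The implication (iii)$\Rightarrow$(i) is clear.

(ii)$\Rightarrow$(iii). Let $h_i$ be dominant. With the constants of Lemma~\ref{unif}, put
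\[
\chi(x):=\sup_{u_j\in G_R(h_j),\ j\ne i}\Big[\Big(1+\sum_{j\ne i}\|u_j\|\Big)(\epsilon\|x\|-M)-\sum_{j\ne i}\ip{u_j}x\Big].
\]
This is a proper l.s.c.\ convex minorant of $h_i$. Let $\|x\|>\max\{R+1,M/\epsilon\}$, with $\chi(x)$ and all $h_j(x)$, $j\ne i$, finite. Put $\theta:=(R+1)/\|x\|$. By Lemma~\ref{mv},
\[
\sum_{j\ne i}\big(h_j(\theta x)-h_j(x)\big)\le(1-\theta)\sum_{j\ne i}\sup_{u\in G_R(h_j)}\ip u{-x}\le(1-\theta)\chi(x).
\]
Hence $\chi(x)+\sum_{j\ne i}h_j(x)\ge\theta\chi(x)+\sum_{j\ne i}h_j(\theta x)$. The right-hand side is bounded from below, because $\|\theta x\|=R+1$ and $\chi$ has an affine minorant. On the remaining ball, lower semicontinuity gives a lower bound.

(i)$\Rightarrow$(ii). We argue by induction on $k$. For $k=2$, put $A:=\epi h_1$ and $B:=\epi h_2(-\,\cdot)$. These are transversal by \eqref{QF}, and $(0,t)\notin A+B$ for $t<\inf(h_1+h_2)$. The two alternatives of Theorem~\ref{two} say that $h_2$, respectively $h_1$, is dominant.

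Let $k\ge3$ and put $\hat h_j:=\sum_{l\ne j}h_l$. Every subfamily inherits \eqref{Q}. By Proposition~\ref{known}(iv), each pair $(h_j,\hat h_j)$ satisfies \eqref{Q} and \eqref{F}, so it has a dominant member. Suppose this member is $h_j$ for every $j$. Then every $h_j$ has an affine minorant by \eqref{lin}, and Lemma~\ref{size} gives
\[
\size h_2\le\size\hat h_1<\size h_1\le\size\hat h_2<\size h_2,
\]
which is impossible. We may thus assume that $\hat h_k$ is dominant in the pair $(h_k,\hat h_k)$.

For $R$ large and all $u\in G_R(h_k)$, the function $\hat h_k+\ip u\cdot$ is bounded from below, by Lemma~\ref{unif}. After enlarging $R$, we also have $0\notin u+\sum_{j<k}\partial h_j(\infty)$ for all these $u$. Indeed, otherwise there are $u_k^l\in G_l(h_k)$ and $u_j^l\in\partial h_j(\infty)$, $j<k$, with sum zero. Dividing the vectors $(u_j^l,-1)$ by $1+\sum_j\|u_j^l\|$ and passing to a limit contradicts \eqref{QF}.

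The induction hypothesis therefore applies to $h_1+\ip u\cdot,\,h_2,\dots,h_{k-1}$. By Lemma~\ref{size}, the dominant member is the one of largest size, so its index $i$ does not depend on $u$. Hence
\begin{equation}\label{ind}
\Big(-u-\sum_{j\ne i,k}u_j,\,-1\Big)\in\barr\epi h_i\quad\text{for all }u\in G_R(h_k),\ u_j\in\partial h_j(\infty),
\end{equation}
and (D2) holds for all $j\ne i,k$. Since $\partial h_k(\infty)\subset G_R(h_k)$, we obtain (D1) for the full family.

It remains to show that $(-v,0)\in\barr\epi h_i$ for every nonzero $v\in\partial^\infty h_k(\infty)$. Suppose first that there is a nonzero $w\in\partial^\infty h_j(\infty)$ with $j\ne i,k$. By \eqref{Q}, the segment from $(-w,0)$ to $(-v,0)$ misses $\N(\epi h_i)$. It starts in $\barr\epi h_i$, so it stays there by Lemma~\ref{bar}.

If there is no such $w$, Proposition~\ref{known}(i) allows us to fix $u_j\in\partial h_j(\infty)$ for all $j\ne i,k$. It also gives $v=\lim r_lu^l$ with $r_l\downarrow0$ and $u^l\in G_R(h_k)$. Multiplying \eqref{ind} for $u=u^l$ by $r_l$, we get $(-v,0)\in\cl\barr\epi h_i$. By \eqref{Q}, this vector is not in $\N(\epi h_i)$, so Lemma~\ref{bar} places it in $\barr\epi h_i$.
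\end{proof}

Neither the restriction on the dimension nor \eqref{Q} can be dropped.

\begin{example}
(a) On $\R$, let $h_1(x)=\max\{0,2x\}$ and $h_2(x)=\max\{-x,-3x\}$. Their subdifferentials at infinity are $\{0,2\}$ and $\{-1,-3\}$, so \eqref{Q} and \eqref{F} hold. The sum is nonnegative. Neither summand is dominant, since $h_1(x)-3x$ and $h_2(x)$ are unbounded from below.

(b) On $\R^2$, let $h_1(x)=2x_1^2-x_2^2$ and $h_2(x)=2x_2^2-x_1^2$. Both subdifferentials at infinity are empty, so \eqref{F} holds, and the sum is $\|x\|^2$. Both singular subdifferentials at infinity equal $\R^2$, so (ii) fails. So does (iii), since neither function has an affine minorant.
\end{example}

We now describe the problems covered by the existence theorems in \cite[Section 6]{KNP} and \cite[Theorem 2.2]{TBK}. For a closed unbounded set $\Omega$, let $\Omega^\infty:=\Limsup_{t\downarrow0}t\Omega$ be its asymptotic cone, and put
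\[
\Omega^+:=\{u\in\R^n\mid\ip ud>0\text{ for all }d\in\Omega^\infty\setminus\{0\}\}.
\]
The set $\Omega^+$ is convex, and each of its elements is bounded from below on $\Omega$.

\begin{corollary}\label{P0}
Let $f$ be l.s.c.\ and $\Omega$ be closed, with $\dom f\cap\Omega$ unbounded. Assume that
\[
\partial^\infty f(\infty)\cap(-N_\Omega(\infty))=\{0\},\qquad0\notin\partial f(\infty)+N_\Omega(\infty).
\]
Then $f$ is bounded from below on $\Omega$ if and only if it is bounded from below on all of $\R^n$ or
\begin{equation}\label{pos}
\partial f(\infty)\cup\big(\partial^\infty f(\infty)\setminus\{0\}\big)\subset\Omega^+.
\end{equation}
If $f$ is real-valued and $\R^n\setminus\Omega$ is unbounded, boundedness from below on $\Omega$ is equivalent to \eqref{pos} alone.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} to the pair $(f,\delta_\Omega)$. Condition \eqref{pos} makes $\delta_\Omega$ dominant. Conversely, if $\delta_\Omega$ is dominant, then \eqref{lin} gives $\ip ud\ge\epsilon(1+\|u\|)\|d\|$ for $u\in G_R(f)$ and $d\in\Omega^\infty$. By Proposition~\ref{known}(i), this implies \eqref{pos}.

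If $f$ is dominant, it is bounded from below on $\R^n$, because $0\in N_\Omega(\infty)$. If it is also real-valued, (D2) gives $N_\Omega(\infty)=\{0\}$, so $\bd\Omega$ is bounded. The exterior of a ball is connected and meets $\Omega$. Hence $\R^n\setminus\Omega$ is bounded.
\end{proof}

\section{Optimality conditions at infinity for minimax programs}\label{s4}

We return to \eqref{P}. Here $\Omega$ is closed and unbounded, $m\ge1$, $p\ge0$, and all $f_i,g_j$ are Lipschitz at infinity. Put $\varphi:=\max_if_i$.

\begin{definition}[see \cite{TBK}]
The \emph{constraint qualification} (CQ) holds at infinity if $0\notin\sum_j\beta_j\partial g_j(\infty)+N_\Omega(\infty)$ for every $\beta\in\R^p_+\setminus\{0\}$. For $p=0$ it holds trivially.
\end{definition}

The following theorem answers the question of the introduction.

\begin{theorem}\label{minimax}
Assume that {\rm(CQ)} holds and \eqref{KKT} fails. Then $\varphi$ is bounded from below on $\mathcal F$ if and only if one of the following holds.
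\begin{enumerate}[\rm(a)]
\item $m=1$, $p=0$, the set $\R^n\setminus\Omega$ is bounded, and $f_1$ is bounded from below on $\R^n$.
\item All the sets $\partial f_i(\infty)$ and $\partial g_j(\infty)$ are contained in $\Omega^+$.
\end{enumerate}
In both cases, every $f_i$ and every $g_j$ is coercive on $\Omega$.
\end{theorem}
\begin{proof}
List the functions $f_i,g_j$ as $h_1,\dots,h_k$, where $k=m+p$. Let $\Delta$ be the unit simplex of $\R^k$, and consider the compact set
\[
\Lambda:=\bigcup_{\lambda\in\Delta}\sum_{l=1}^k\lambda_l\partial h_l(\infty).
\]
The assumptions say that $\kappa:=\dist(0,\Lambda+N_\Omega(\infty))>0$. In particular, Corollary~\ref{P0} applies to each $h_l$. It shows that either of (a) and (b) makes $f_1$, and hence $\varphi$, bounded from below on $\Omega$.

Conversely, let $\varphi$ be bounded from below on $\mathcal F$. After adding a constant to all $f_i$, we have $\max_lh_l\ge0$ on $\Omega$. Fix an index $l_0$ and put, for $t\in[0,1]$,
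\[
\Psi_t:=(1-t)\max_lh_l+th_{l_0},\qquad\rho(t):=\liminf_{x\in\Omega,\ x\to\infty}\frac{\Psi_t(x)}{\|x\|}.
\]
Since $h_l(x)=O(\|x\|)$ at infinity, $\rho$ is finite and continuous.

The function $\Psi_t$ is the composition of $(h_1,\dots,h_k)$ with a finite convex function whose subgradients lie in $\Delta$. For large $\|x\|$, the chain and sum rules for Lipschitz functions \cite[Theorem 10.49 and Corollary 10.9]{RW} give $\partial\Psi_t(x)\subset\bigcup_{\lambda\in\Delta}\sum_l\lambda_l\partial h_l(x)$. These subgradients are uniformly bounded, so $\partial\Psi_t(\infty)\subset\Lambda$. By Proposition~\ref{known},
\[
\partial(\Psi_t+\delta_\Omega)(\infty)\subset\Lambda+N_\Omega(\infty).
\]
Lemma~\ref{growth} now gives $\rho(t)\ge\kappa$ whenever $\Psi_t$ is bounded from below on $\Omega$. This applies at $t=0$, and at every $t$ with $\rho(t)>0$. Thus $\rho$ takes no value in $(0,\kappa)$, and continuity gives $\rho(1)\ge\kappa$. We have shown that
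\begin{equation}\label{each}
\liminf_{x\in\Omega,\ x\to\infty}h_l(x)/\|x\|\ge\kappa\quad\text{for every }l.
\end{equation}

If $\R^n\setminus\Omega$ is unbounded, \eqref{each} and Corollary~\ref{P0} give (b). Suppose that $\R^n\setminus\Omega$ is bounded. Then each set $\{v\mid(v,-1)\in\barr\epi h_l\}$ is bounded and, by \eqref{each}, contains a neighborhood of $0$. Its boundary lies in $\partial h_l(\infty)$ by Lemma~\ref{bar}. If $k\ge2$, we find $t_1,t_2>0$ with $t_1e_1\in\partial h_1(\infty)$ and $-t_2e_1\in\partial h_2(\infty)$. Then $0\in\Lambda$, contrary to $\kappa>0$. So $k=1$, and (a) holds.
\end{proof}

When $p=0$, the geometry of $\Omega$ decides how many objectives are compatible with the failure of \eqref{KKT}.

\begin{corollary}\label{tri}
Consider the problems \eqref{P} on $\Omega$ with $p=0$ and $\inf_\Omega\varphi>-\infty$.
\begin{enumerate}[\rm(i)]
\item If $\Omega^+\not\subset-N_\Omega(\infty)$, then for every $m$ condition \eqref{KKT} fails for some such problem, even with linear objectives.
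\item If $\R^n\setminus\Omega$ is bounded, it can fail for $m=1$ but always holds for $m\ge2$.
\item For every other $\Omega$, it always holds.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), take all $f_i$ equal to $\ip u\cdot$ with $u\in\Omega^+\setminus(-N_\Omega(\infty))$. In (ii), take $f_1=\|\cdot\|$. Conversely, suppose that \eqref{KKT} fails and (b) holds. Then
\[
\emptyset\ne\partial f_1(\infty)\subset\Omega^+\setminus(-N_\Omega(\infty)),
\]
so $\Omega$ is as in (i). Since $\Omega^+=\emptyset$ in case (ii), Theorem~\ref{minimax} gives the remaining claims.
\end{proof}

For instance, (iii) applies to every set that contains a line and has unbounded complement. For convex sets, the multipliers can be eliminated altogether.

\begin{corollary}
Let $p=0$, let $\Omega\ne\R^n$ be convex, and let $\inf_\Omega\varphi>-\infty$. Then \eqref{KKT} holds if and only if $\ip ud\le0$ for some $i$, some $u\in\partial f_i(\infty)$ and some $d\in\Omega^\infty\setminus\{0\}$. Replacing each $\partial f_i(\infty)$ in \eqref{KKT} by its convex hull gives an equivalent condition.
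\end{corollary}
\begin{proof}
Let $v=\lim v_l$, where $v_l\in N_\Omega(x_l)$, $x_l\to\infty$ and $x_l/\|x_l\|\to d$. For a fixed $x_0\in\Omega$, convexity gives $\ip{v_l}{x_l-x_0}\ge0$, so $\ip vd\ge0$. Thus $\Omega^+\cap(-N_\Omega(\infty))=\emptyset$. Since $\Omega^+$ is convex, (b) excludes \eqref{KKT}, even with convex hulls. Conversely, $\R^n\setminus\Omega$ is unbounded, so the failure of \eqref{KKT} implies (b).
\end{proof}

By \cite[Proposition 5.6]{KNP}, these convex hulls are the Clarke subdifferentials at infinity. For such $\Omega$, the smaller limiting subdifferentials therefore give no sharper condition. Finally, Theorem~\ref{minimax} settles the case of inequality constraints.

\begin{corollary}\label{vac}
If $p\ge1$, $\mathcal F$ is unbounded, $\inf_{\mathcal F}\varphi>-\infty$ and {\rm(CQ)} holds, then \eqref{KKT} holds.
\end{corollary}
\begin{proof}
Otherwise $g_1$ is coercive on $\Omega$, and $\mathcal F$ is bounded.
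\end{proof}

Unboundedness of $\mathcal F$ and finiteness of the infimum are standing assumptions in \cite{TBK}. So for $n\ge2$ and $p\ge1$, the conclusion of \cite[Theorem 3.1]{TBK} holds whether or not a minimizing sequence escapes, and no problem satisfies the hypotheses of \cite[Theorem 3.2]{TBK}.

\section{Applications to vector optimization problems}\label{s5}

With the data of Section~\ref{s4} and $f=(f_1,\dots,f_m)$, consider
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\{f(x)\mid x\in\mathcal F\}.\tag{VP}
\end{equation}
A point $\bar y\in\cl f(\mathcal F)$ is a \emph{weak Pareto value} if no $x\in\mathcal F$ satisfies $f_i(x)<\bar y_i$ for all $i$. A point $\bar x\in\mathcal F$ is a \emph{Pareto solution} if no $x\in\mathcal F$ satisfies $f(\bar x)-f(x)\in\R^m_+\setminus\{0\}$.

Theorems 4.2 and 4.3 of \cite{TBK} assume (CQ), the failure of \eqref{KKT}, and the existence of an optimal value. The next theorem characterizes the last assumption in the presence of the other two.

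\begin{theorem}
Let $m\ge2$ and let $\mathcal F$ be unbounded. Assume that {\rm(CQ)} holds and \eqref{KKT} fails. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item \eqref{VP} has a weak Pareto value.
\item $p=0$ and $\partial f_i(\infty)\subset\Omega^+$ for every $i$.
\item Every $f_i$ is coercive on $\mathcal F$.
\item \eqref{VP} has a Pareto solution.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\bar y$ is a weak Pareto value, then $\varphi\ge\min_i\bar y_i$ on $\mathcal F$. So (i)$\Rightarrow$(ii) follows from Theorem~\ref{minimax} and Corollary~\ref{vac}. Theorem~\ref{minimax} also gives (ii)$\Rightarrow$(iii). Under (iii), the l.s.c.\ function $\sum_if_i$ attains its minimum on the closed set $\mathcal F$, and every minimizer is a Pareto solution. Finally, the image of a Pareto solution is a weak Pareto value.
\end{proof}

It is asked in \cite[Section 5]{TBK} whether the Pareto solution set is closed under these assumptions. By the theorem, only the case $p=0$ arises, and there the answer is negative.

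\begin{example}
Let $\Omega=\R_+e_1$, $f_1(x)=x_1$ and $f_2(x)=x_1-3\max\{0,1-\|x-2e_1\|\}$. Both subdifferentials at infinity equal $\{e_1\}$, and $N_\Omega(\infty)=e_1^\perp$. So \eqref{KKT} fails. The function $t\mapsto f_2(te_1)$ equals $t$ on $[0,1]$, equals $3-2t$ on $[1,2]$, and increases on $[2,\infty)$. The Pareto solution set is therefore $\{0\}\cup\{te_1\mid3/2<t\le2\}$, which is not closed.
\end{example}

\section{Conclusions}\label{s6}
In dimension at least two, and under the usual qualification condition, a sum that is bounded from below can violate $0\in\sum_j\partial h_j(\infty)$ only if one summand dominates the rest. This determines the reach of the existence theorems based on that condition and on \eqref{KKT}. Our proofs use the fact that the subgradients of different summands may be taken at unrelated points. They do not cover conditions that use a common sequence or a common direction, as in \cite{CK,KTN}. Whether some form of dominance holds in the directional setting remains open.

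\end{document}
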